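# A Sharp Bound on Variable Relaxation in the Inertial Subgradient Extragradient Method for Strongly Pseudomonotone Equilibrium Problems on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kumam and Muangchoo solve strongly pseudomonotone equilibrium problems of Lipschitz type by an inertial subgradient extragradient method with diminishing steps. Their relaxation parameter may vary freely below a bound that depends on the maximal inertia $\theta\in(0,1)$. For every such problem with a compact feasible set, we determine the largest bound $\Lambda(\theta)$ that guarantees convergence for all starting points and all relaxation sequences with positive infimum. It does not depend on the problem. It equals $2(1-\theta)$ for $\theta\le1/\sqrt2$, and $\Lambda(\theta)/(1-\theta)^2\to3.04\ldots$ as $\theta\to1$. It is always larger than the Attouch–Cabot bound, and the inertial sequence need not be monotone. Convergence up to $\Lambda(\theta)$ extends to every closed convex set under a growth condition, which holds for Lipschitz variational inequalities. Above $\Lambda(\theta)$, on every bounded set, suitable starting points and eventually periodic relaxations give exponential divergence. The proof uses a 2-summing norm to reduce the worst case over all convex sets to a planar linear recursion.

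**Keywords:** equilibrium problem; strongly pseudomonotone bifunction; inertial method; variable relaxation; sharp threshold; 2-summing norm

## 1. Background

Let $\mathcal K$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H\neq\{0\}$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ satisfy $f(v,v)=0$ on $\mathcal K$. The *equilibrium problem* [1,2] is:

$$\text{Find } v^*\in\mathcal K\text{ such that } f(v^*,v)\ge0,\quad\forall\,v\in\mathcal K.\tag{1}$$

We use two properties of bifunctions. The bifunction $f$

(i) is *strongly pseudomonotone* on $\mathcal K$ with modulus $\gamma>0$ if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2,\quad\forall\,x,y\in\mathcal K;$$

(ii) satisfies the *Lipschitz-type condition* on $\mathcal H$ with constant $L>0$ if
$$f(x,z)\le f(x,y)+f(y,z)+L\|x-y\|^2+L\|y-z\|^2,\quad\forall\,x,y,z\in\mathcal H.$$

The extragradient method was adapted to (1) in [3]. Hieu [4] showed that, for strongly pseudomonotone problems, it can be run without knowing $\gamma$ or $L$, using positive step sizes with

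$$\lim_{n\to+\infty}\zeta_n=0,\qquad\sum_n\zeta_n=+\infty.\tag{2}$$

Kumam and Muangchoo [5] combined (2) with the half-space step of [6], a non-decreasing inertial sequence $\theta_n\le\theta$, and a relaxation sequence $\vartheta_n$. Their relaxation sequence need not be constant, monotone or convergent. It has to stay away from zero and below a bound of the type introduced in [7]. The supremum of that bound over its auxiliary constants is (see Remark 1)

$$\Lambda_0(\theta)=\frac{(1-\theta)^2}{4\theta(1+\theta)}.$$

The standard refined trade-off between inertia and relaxation is that of Attouch and Cabot [8]:

$$\lim_n\vartheta_n<\Lambda_1(\theta)=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.$$

It contains the condition $\theta<1/3$ of Alvarez and Attouch [9]. It also appears in [10] (Section 4.3) and, in the limit of small steps, in [11] (inequality (21)). These results concern other methods and wider operator classes. To our knowledge, they give the best available benchmark for the present question.

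For constant parameters, the underlying scalar recursion is stable in the much larger range $0<\vartheta<2(1+\theta)/(1+2\theta)$. The computations in [12] find Lyapunov functions for Nesterov's method on almost all of that range. However, varying coefficients can destabilize momentum methods [13,14], so constant parameters do not settle the question raised by [5].

In this paper, we determine how far the bound of [5] can be raised. Call the parameter sequences *$(\theta,\bar\vartheta)$-admissible* if

$$0\le\theta_n\le\theta,\qquad\vartheta_n\le\bar\vartheta\quad\text{for all }n,\qquad\inf_n\vartheta_n>0.$$

For $\theta\in(0,1)$, define polynomials in $\lambda$ by

$$Q_0=1,\qquad Q_1=1-\frac{\lambda}{1-\theta},\qquad Q_{j+1}=(1-\lambda)\big[(1+\theta)Q_j-\theta Q_{j-1}\big],\tag{3}$$

and set

$$\Lambda(\theta)=\inf\{\lambda>0:\ Q_j(\lambda)<-1\text{ for some }j\}.\tag{4}$$

Under conditions (C1)–(C3) below and for compact $\mathcal K$, we prove that the method converges for all starting points and all admissible sequences **if and only if $\bar\vartheta\le\Lambda(\theta)$**. Sufficiency holds for every $\mathcal K$ under the growth condition (C4), and necessity holds for every bounded $\mathcal K$. Moreover, $\Lambda(\theta)>\Lambda_1(\theta)$ for all $\theta\in(0,1)$, by a factor of more than four at $\theta=0.7$.

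As $\zeta_n\to0$, the method approaches a relaxed inertial projection onto $\mathcal K$. When $\mathcal K$ is a point, this is a planar switched linear system. We treat that case with the known ideas of worst-case switching [15] and invariant polytopes [16]. The main new step is to show that no convex set, in any dimension, has a lower threshold than a point. For this we lift a planar norm to $\mathcal H\times\mathcal H$ by Pietsch's 2-summing construction [17], and prove that updating the projection cannot increase the lifted norm.

Section 2 collects the assumptions and standard lemmas. Section 3 contains the method and the proofs. Section 4 gives explicit values and examples, and Section 5 concludes.

## 2. Preliminaries

The subdifferential of a convex function $h:\mathcal H\to\mathbb R$ and the normal cone of a closed convex set $\mathcal C$ at $v\in\mathcal C$ are

$$\partial h(v)=\{t: h(z)-h(v)\ge\langle t,z-v\rangle,\ \forall\,z\in\mathcal H\},\qquad N_{\mathcal C}(v)=\{t:\langle t,z-v\rangle\le0,\ \forall\,z\in\mathcal C\}.$$

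We write $\partial_2f$ for the subdifferential in the second variable and $P_{\mathcal K}$ for the metric projection.

**Lemma 1** ([18]). *For every $w\in\mathcal H$, we have $w-P_{\mathcal K}w\in N_{\mathcal K}(P_{\mathcal K}w)$. The map $I-P_{\mathcal K}$ is nonexpansive.*

**Lemma 2** ([18]). *Let $h:\mathcal H\to\mathbb R$ be convex and everywhere subdifferentiable, and let $\mathcal C$ be non-empty, closed and convex. Then $h$ is continuous, and $h+\frac12\|w-\cdot\|^2$ has a unique minimizer $v$ on $\mathcal C$. There is $t\in\partial h(v)$ with $w-t-v\in N_{\mathcal C}(v)$. In particular, $h(z)-h(v)\ge\langle w-v,z-v\rangle$ for all $z\in\mathcal C$.*

**Lemma 3** ([19]). *Let $\Psi_n\ge0$ satisfy $\Psi_{n+1}\le(1-a_n)\Psi_n+a_ne_n$, where $a_n\in[0,1]$, $\sum_na_n=+\infty$ and $e_n\to0$. Then $\Psi_n\to0$.*

As in [5], we assume throughout that (1) has a solution $v^*$, and we use the following conditions:

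(C1) $f(v,v)=0$ on $\mathcal K$, and $f$ is strongly pseudomonotone on $\mathcal K$ with modulus $\gamma$;

(C2) $f$ satisfies the Lipschitz-type condition on $\mathcal H$;

(C3) $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$ for each $x\in\mathcal H$.

The solution is unique by (C1). We state (C2) on $\mathcal H$ because it is applied, both here and in [5], at iterates outside $\mathcal K$. For convergence on non-compact sets we add:

(C4) there is $M\ge0$ with $f(x,y)\le M(1+\|x\|+\|y\|)\|x-y\|$ for all $x,y\in\mathcal K$.

## 3. Main Results

We study the method of [5], with the stopping test omitted so that all sequences are infinite.

---

**Algorithm 1.** Relaxed inertial subgradient extragradient method.

**Step 0:** Take $u_{-1},u_0\in\mathcal H$ and step sizes satisfying (2).

**Step 1:** Put $w_n=u_n+\theta_n(u_n-u_{n-1})$ and
$$v_n=\arg\min_{v\in\mathcal K}\Big\{\zeta_nf(w_n,v)+\tfrac12\|w_n-v\|^2\Big\}.$$

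**Step 2:** By any fixed rule, select $t_n\in\partial_2f(w_n,v_n)$ with $w_n-\zeta_nt_n-v_n\in N_{\mathcal K}(v_n)$. Put
$$\mathcal H_n=\{z\in\mathcal H:\langle w_n-\zeta_nt_n-v_n,z-v_n\rangle\le0\}.$$

**Step 3:** Put
$$\eta_n=\arg\min_{v\in\mathcal H_n}\Big\{\zeta_nf(v_n,v)+\tfrac12\|w_n-v\|^2\Big\}.$$

**Step 4:** Put $u_{n+1}=(1-\vartheta_n)w_n+\vartheta_n\eta_n$, increase $n$, and return to Step 1.

---

The subgradient in Step 2 exists by Lemma 2. This choice gives $\mathcal K\subset\mathcal H_n$, and is implicit in the proof in [5].

Fix $\theta\in(0,1)$ and put

$$\kappa=\frac{\theta}{1-\theta},\qquad b_n=\kappa(w_n-u_n),\qquad r_n=w_n-\eta_n.$$

Steps 1 and 4 give

$$b_{n+1}=\theta_{n+1}(b_n-\kappa\vartheta_nr_n),\qquad w_{n+1}=w_n-\vartheta_nr_n+b_{n+1}/\kappa.\tag{5}$$

We let real $2\times2$ matrices act on both $\mathbb R^2$ and $\mathcal H^2=\mathcal H\times\mathcal H$, treating pairs as columns. Then (5) reads

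$$(w_{n+1}-\eta_n,\,b_{n+1})=A(\theta_{n+1},\vartheta_n)(w_n-\eta_n,\,b_n),\qquad A(\alpha,\lambda)=\begin{pmatrix}1-(1+\alpha)\lambda&\alpha/\kappa\\-\kappa\alpha\lambda&\alpha\end{pmatrix}.\tag{6}$$

The matrix $A(\alpha,\lambda)$ is affine in each parameter separately.

The first lemma shows that $v_n$ and $\eta_n$ are close to $P_{\mathcal K}w_n$. Part (ii) is a form of Lemma 5 of [5].

**Lemma 4.** *Suppose that (C1)–(C3) hold and $2L\zeta_n\le1$. Put $p_n=P_{\mathcal K}w_n$ and $g_n=w_n-p_n$. Then:*

(i) $\|\eta_n-v_n\|^2\le2L\zeta_n\|w_n-v_n\|^2$;

(ii) $\langle r_n,w_n-v^*\rangle\ge\gamma\zeta_n\|v_n-v^*\|^2$;

(iii) *if (C4) holds and $(M+3L)\zeta_n\le\frac14$, then*
$$\|v_n-p_n\|^2\le4L\zeta_n\|g_n\|^2+2M^2\zeta_n^2(1+2\|p_n\|)^2.$$

**Proof.** We drop the index $n$. For $z\in\mathcal H_n$, the definition of $\mathcal H_n$ and Lemma 2 give, respectively,

$$\zeta[f(w,z)-f(w,v)]\ge\langle w-v,z-v\rangle,\tag{7}$$

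$$\zeta[f(v,z)-f(v,\eta)]\ge\langle w-\eta,z-\eta\rangle.\tag{8}$$

Put $\Sigma=\|w-v\|^2+\|\eta-v\|^2$. By (C2) and (7) at $z=\eta$,

$$\zeta f(v,\eta)\ge\langle w-v,\eta-v\rangle-L\zeta\Sigma=\big(\tfrac12-L\zeta\big)\Sigma-\tfrac12\|r\|^2.\tag{9}$$

Adding the inequality in (9) to (8) at $z=v$ yields $\|\eta-v\|^2\le L\zeta\Sigma$. This proves (i).

By (C1), $f(v,v^*)\le-\gamma\|v-v^*\|^2$. Hence (8) at $z=v^*$ and (9) give
$$\langle r,\eta-v^*\rangle\ge\gamma\zeta\|v-v^*\|^2-\tfrac12\|r\|^2.$$
Adding $\|r\|^2$ proves (ii).

For (iii), put $s=\|v-p\|$. Lemma 1 gives $\langle w-v,p-v\rangle\ge s^2$. By (7) at $z=p$, (C2) and (C4),

$$s^2\le\zeta\big[f(v,p)+L\|w-v\|^2+Ls^2\big]\le\zeta\big[M(1+2\|p\|+s)s+2L\|g\|^2+3Ls^2\big].$$

Now use $(M+3L)\zeta\le\frac14$ and $\zeta M(1+2\|p\|)s\le\frac14s^2+\zeta^2M^2(1+2\|p\|)^2$. □

Next, we study the planar recursion. For $\lambda>0$, let $z_j=(x_j,y_j)=A(\theta,\lambda)^j(1,0)$. Then

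$$\begin{aligned}x_{j+1}&=[1-(1+\theta)\lambda]x_j+(1-\theta)y_j,\\ y_{j+1}&=\theta(y_j-\kappa\lambda x_j),\\ x_{j+1}+y_{j+1}&=x_j+y_j-\frac{\lambda}{1-\theta}x_j.\end{aligned}\tag{10}$$

The matrix $A(\theta,\lambda)$ has trace $(1+\theta)(1-\lambda)$ and determinant $\theta(1-\lambda)$. By the Cayley–Hamilton theorem and (3), $x_j+y_j=Q_j(\lambda)$. Let $k(\lambda)$ be the first index $j$ with $x_j\le0$, or $+\infty$ if there is none.

**Lemma 5.** *Let $0<\lambda\le2$, and suppose that $Q_j(\lambda)\ge-1$ for every integer $0\le j\le k(\lambda)$. Then there is a norm $\nu$ on $\mathbb R^2$ such that*

$$\max\{|x|,|x+y|\}\le\nu(x,y)\le|x|+|y|,\tag{11}$$

$$\nu(A(\alpha,\mu)z)\le\nu(z),\quad\forall\,\alpha\in[0,\theta],\ \mu\in[0,\lambda],\ z\in\mathbb R^2.\tag{12}$$

*If $\lambda\ge1$, we can take $\nu(x,y)=|x|+|y|$. Moreover, $\lambda\le\Lambda(\theta)$.*

**Proof.** Write $k=k(\lambda)$. Since $x_j>0$ for $j<k$, induction in (10) gives $y_j\le0$, $x_j\le1$ and $x_j+y_j\le1$ for $j\le k$.

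Let $\mathcal B$ be the closed convex hull of $\pm(0,1)$ and the points $\pm z_j$ with $0\le j<k$. It contains the unit $\ell^1$ ball and lies in $\{|x|\le1,\ |x+y|\le1\}$. Its gauge $\nu$ is therefore a norm satisfying (11). If $\lambda\ge1$, then $k=1$ and $\mathcal B$ is the $\ell^1$ ball.

It suffices to check (12) at the corners of the parameter rectangle.

- The matrix $A(\theta,\lambda)$ maps $(0,1)$ to $(1-\theta,\theta)\in\mathcal B$, and $z_j$ to $z_{j+1}$. If $k$ is finite, the coordinates of $z_k$ are non-positive with sum at least $-1$, so $z_k\in\mathcal B$.
- For $(x,y)\in\mathcal B$, we have $A(\theta,0)(x,y)=\theta(x,y)+(1-\theta)(x+y,0)\in\mathcal B$.
- We have $A(0,\mu)(x,y)=((1-\mu)x,0)$, so $A(0,\mu)$ has operator norm at most $|1-\mu|\le1$.

Finally, (11) and (12) give $|Q_j(\mu)|\le1$ for all $j$ and all $\mu\in[0,\lambda]$. Hence $\lambda\le\Lambda(\theta)$. □

**Lemma 6.** *For $\theta\in(0,1)$, we have $\Lambda_1(\theta)<\Lambda(\theta)\le2(1-\theta)$. Furthermore:*

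(i) $\Lambda(\theta)=2(1-\theta)$ *for* $\theta\le1/\sqrt2$;

(ii) $\Lambda(\theta)=\big(1-\sqrt{2\theta^2-1}\big)/(1+\theta)$ *for* $1/\sqrt2<\theta\le0.77$;

(iii) $\Lambda(\theta)\ge(1-\theta)^2/\theta^2$ *for* $\theta\ge1/2$;

(iv) $\Lambda(\theta)/(1-\theta)^2\to c_*\approx3.045$ *as $\theta\to1$, where $c_*$ is the unique root in $(\frac14,+\infty)$ of*
$$\sqrt{4c-1}\,\ln c=2\big(\pi-\arctan\sqrt{4c-1}\big).$$

**Proof.** The formula for $Q_1$ gives $\Lambda(\theta)\le2(1-\theta)$. The inequality $\Lambda>\Lambda_1$ follows from (i) and (iii).

(i) At $\lambda=2(1-\theta)$, we have $x_1=2\theta^2-1\le0$ and $Q_1=-1$. Apply Lemma 5.

(ii) Put $s=\sqrt{2\theta^2-1}$. The polynomial
$$(1-\theta)(Q_2+1)=(1+\theta)\lambda^2-2\lambda+2(1-\theta)$$
is negative between its roots $(1\pm s)/(1+\theta)$. This gives the upper bound.

At the smaller root, $x_1=s>0$, $Q_1>Q_2=-1$ and $x_2=s^2-\theta^2\lambda$. The inequality $x_2\le0$ is equivalent to $(2-\theta^{-2})(1+\theta)+s\le1$. The left side increases with $\theta$ and is below $0.99$ at $\theta=0.77$. Thus $k(\lambda)=2$, and Lemma 5 applies.

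(iii) Take $\lambda=\kappa^{-2}\le1$ and put $a_j=x_j-y_j/\kappa$. By (10),
$$a_{j+1}=(1-\lambda)x_j,\qquad y_{j+1}/\theta=y_j-x_j/\kappa,\qquad Q_j=a_j+y_j/\theta.$$
Expanding the squares gives
$$a_j^2+y_j^2-a_{j+1}^2-(y_{j+1}/\theta)^2=\lambda y_j^2+\lambda(1-\lambda)x_j^2\ge0.$$
By induction, $a_j^2+(y_j/\theta)^2\le1$. For $j\le k(\lambda)$ we also have $a_j\ge0$, so $Q_j\ge-1$. Apply Lemma 5.

(iv) Put $\varepsilon=1-\theta$ and $\lambda=c\varepsilon^2$, with $c>\frac14$ fixed. Then
$$A(\theta,\lambda)=e^{\varepsilon J}+O(\varepsilon^2),\qquad J=\begin{pmatrix}0&1\\-c&-1\end{pmatrix}.$$
Hence $z_j=(x(j\varepsilon),\dot x(j\varepsilon))+O(\varepsilon)$, uniformly for bounded $j\varepsilon$, where
$$\ddot x+\dot x+cx=0,\qquad x(0)=1,\quad\dot x(0)=0.$$

With $\omega=\sqrt{c-1/4}$, the solution is $x(t)=e^{-t/2}\big(\cos\omega t+\frac1{2\omega}\sin\omega t\big)$. Its first positive zero is $T_c=(\pi-\arctan2\omega)/\omega$. On $[0,T_c]$, the function $x+\dot x$ has derivative $-cx$ and decreases to $-\sqrt c\,e^{-T_c/2}$. Since $T_c$ decreases with $c$, the quantity $\sqrt c\,e^{-T_c/2}$ increases strictly from $0$ to $+\infty$. It equals $1$ exactly at $c_*$.

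If $c>c_*$, then for all small $\varepsilon$ some $Q_j(\lambda)$ is below $-1$, so $\Lambda(\theta)\le c\varepsilon^2$. If $c<c_*$, choose $T>T_c$ with $x(T)<0$ and $x+\dot x>-1$ on $[0,T]$. For all small $\varepsilon$, we have $k(\lambda)\le T/\varepsilon$ and $Q_j(\lambda)>-1$ for $j\le T/\varepsilon$. Lemma 5 gives $\Lambda(\theta)\ge c\varepsilon^2$. □

Write $\Lambda=\Lambda(\theta)\in(0,2)$. By (4) and continuity, $Q_j(\Lambda)\ge-1$ for all $j$. From now on, $\nu$ is the norm of Lemma 5 for $\lambda=\Lambda$, and $\|\cdot\|_\nu$ is its operator norm. For $(g,b)\in\mathcal H^2$, define

$$W(g,b)=\sup\Big\{\Big(\sum_{i=1}^d\nu\big((Tg)_i,(Tb)_i\big)^2\Big)^{1/2}:\ d\ge1,\ T:\mathcal H\to\mathbb R^d\text{ linear},\ \|T\|\le1\Big\},\tag{13}$$

where $\mathbb R^d$ is Euclidean. This is the 2-summing norm [17] of the map $e\mapsto(\langle g,e\rangle,\langle b,e\rangle)$ from $\mathcal H$ to $(\mathbb R^2,\nu)$. Part (iii) of the next lemma is what allows us to pass from a point to an arbitrary convex set.

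**Lemma 7.** *The function $W$ is a norm on $\mathcal H^2$, and:*

(i) $\max\{\|g\|,\|g+b\|\}\le W(g,b)\le\|g\|+\|b\|$;

(ii) $W(AZ)\le\|A\|_\nu W(Z)$ *for every $2\times2$ matrix $A$ and every $Z\in\mathcal H^2$;*

(iii) *if $\|g\|\le\|\tilde g\|$, and either $\langle g,b\rangle\le\langle\tilde g,b\rangle$ or $\nu$ is the $\ell^1$ norm, then*
$$W(g,b)^2\le W(\tilde g,b)^2-\big(\|\tilde g\|^2-\|g\|^2\big).$$

**Proof.** The upper bound in (i) follows from (11) and Minkowski's inequality. The lower bound follows from (11) with $d=1$. As a finite, positive definite supremum of seminorms, $W$ is a norm. Part (ii) holds term by term in (13).

For (iii), let $X=\begin{pmatrix}h&m\\m&q\end{pmatrix}$ be positive semidefinite, and put
$$\Phi(h,m,q)=\sup\Big\{\sum_i\nu(a_i)^2:\ a_1,\dots,a_d\in\mathbb R^2,\ d\ge1,\ \sum_ia_ia_i^{\mathsf T}\preceq X\Big\}.$$

Suppose that $X$ is the Gram matrix of $(g,b)$. The constraint then says exactly that $sg+tb\mapsto\big(\langle(s,t),a_i\rangle\big)_i$ is a well-defined linear map of norm at most one on the span of $g$ and $b$. Such a map extends by zero on the orthogonal complement. Hence
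$$W(g,b)^2=\Phi\big(\|g\|^2,\langle g,b\rangle,\|b\|^2\big).$$

Concatenating families shows that $\Phi$ is superadditive on positive semidefinite matrices. It is also positively homogeneous, and therefore concave.

By (11) and Minkowski's inequality, $\Phi(h,m,q)\le(\sqrt h+\sqrt q)^2$. Also by (11), $\nu(x,y)=x+y$ for $x,y\ge0$. So the single vector $(\sqrt h,\sqrt q)$ attains this bound when $m=\sqrt{hq}$. Thus the concave function $\Phi(h,\cdot,q)$ on $[-\sqrt{hq},\sqrt{hq}]$ has its maximum at the right endpoint, and is non-decreasing. If $\nu$ is the $\ell^1$ norm, the vector $(\sqrt h,-\sqrt q)$ gives the same value at the left endpoint, and the function is constant.

Let $(h,m,q)$ and $(\tilde h,\tilde m,q)$ be the Gram entries of $(g,b)$ and $(\tilde g,b)$. Since $\Phi(\tilde h-h,0,0)=\tilde h-h$, either hypothesis gives
$$\Phi(h,m,q)+(\tilde h-h)\le\Phi(\tilde h,m,q)\le\Phi(\tilde h,\tilde m,q).\qquad\square$$

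Fix $0<\vartheta\le\Lambda$ and put
$$\mathcal A=\{A(\alpha,\lambda):0\le\alpha\le\theta,\ \vartheta\le\lambda\le\Lambda\}.$$
The positive lower bound $\vartheta$ makes the linear recursion decay, even though the endpoint $\Lambda$ is included.

**Lemma 8.** *There are $\rho_0\in(0,1)$, $C_0\ge1$ and a norm $U$ on $\mathcal H^2$ such that $W\le U\le C_0W$ and $U(AZ)\le\rho_0U(Z)$ for all $A\in\mathcal A$ and $Z\in\mathcal H^2$.*

**Proof.** We claim that, for some $m$, all products of $m$ corner matrices of $\mathcal A$ have $\nu$-norm less than $1$. Each corner has norm at most $1$, and the two corners with $\alpha=0$ have norm at most $|1-\lambda|<1$. So only products of $A(\theta,\vartheta)$ and $A(\theta,\Lambda)$ need attention.

If the claim fails, compactness and a diagonal argument give an infinite orbit
$$(x_{n+1},y_{n+1})=A(\theta,\lambda_n)(x_n,y_n),\qquad\lambda_n\in\{\vartheta,\Lambda\},\qquad\nu(x_n,y_n)=1.$$

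Suppose that $x_n,y_n>0$. Then $x_n+y_n=1$, and the next point is the proper convex combination
$$x_nA(\theta,\lambda_n)(1,0)+y_n(1-\theta)(1,0)+y_n\theta(0,1)$$
of three points of the unit ball. A functional $\ell$ of dual norm $1$ that equals $1$ at this point must equal $1$ at all three points. The last two force $\ell(x,y)=x+y$. Its value at the first is then $1-\lambda_n/(1-\theta)<1$, a contradiction.

By symmetry, $x_ny_n\le0$ for every $n$. Also $x_n\ne0$, since otherwise the next point would be $y_n(1-\theta,\theta)$. Changing sign if necessary, assume $x_0>0$. If $x_n>0$, then $y_n\le0$, so $y_{n+1}<0$ by (10), and hence $x_{n+1}>0$. Thus all $x_n$ are positive.

By (10), the bounded sequence $x_n+y_n$ decreases by at least $\vartheta x_n$ at each step. Hence $x_n\to0$, and the second line of (10) gives $y_n\to0$. This contradicts $\nu(x_n,y_n)=1$ and proves the claim.

Every product of matrices in $\mathcal A$ is a convex combination of corner products of the same length. Therefore $\|A_j\cdots A_1\|_\nu\le C_0\rho_0^j$ for some $C_0\ge1$ and $\rho_0\in(0,1)$. Following Rota and Strang [20], put
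$$U(Z)=\sup\{\rho_0^{-j}W(A_j\cdots A_1Z):\ j\ge0,\ A_1,\dots,A_j\in\mathcal A\}.$$
By Lemma 7(ii), this norm has the stated properties. □

We can now treat the relaxed inertial projection step for all convex sets at once.

**Theorem 1.** *Let $\theta\in(0,1)$ and $0<\vartheta\le\Lambda(\theta)$. There are $\rho\in(0,1)$ and a norm $E$ on $\mathcal H^2$, equivalent to the product norm, with the following property. For every non-empty closed convex set $\mathcal K$, all $w,b\in\mathcal H$ and all $A\in\mathcal A$, the pair defined by*
$$(w^+-P_{\mathcal K}w,\ b^+)=A(w-P_{\mathcal K}w,\ b)$$
*satisfies*
$$E(w^+-P_{\mathcal K}w^+,\ b^+)\le\rho\,E(w-P_{\mathcal K}w,\ b).$$

**Proof.** Let $A=A(\alpha,\lambda)$ and put
$$g=w-P_{\mathcal K}w,\qquad\tilde g=w^+-P_{\mathcal K}w,\qquad e=P_{\mathcal K}w^+-P_{\mathcal K}w,\qquad g^+=\tilde g-e.$$
Write $Z=(g,b)$ and $Z^+=(g^+,b^+)$, so that $AZ=(\tilde g,b^+)$.

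Lemma 1 gives $\langle g,e\rangle\le0\le\langle g^+,e\rangle$. In particular,
$$\|\tilde g\|^2-\|g^+\|^2\ge\|e\|^2.$$
By the form of $A$, we have $b^+/\kappa=\tilde g-(1-\lambda)g$. If $\lambda\le1$, it follows that
$$\kappa^{-1}\langle\tilde g-g^+,b^+\rangle=\langle e,g^+\rangle+\|e\|^2-(1-\lambda)\langle e,g\rangle\ge0.$$
If $\lambda>1$, then $\Lambda>1$ and $\nu$ is the $\ell^1$ norm. In both cases, Lemma 7 and (12) yield

$$W(Z^+)^2\le W(AZ)^2-\|e\|^2\le W(Z)^2-\|e\|^2.\tag{14}$$

Since $Z^+=AZ-(e,0)$, Lemma 8 gives $U(Z^+)\le\rho_0U(Z)+C_0\|e\|$. By convexity of the square,

$$U(Z^+)^2\le\rho_0U(Z)^2+C_1\|e\|^2,\qquad C_1=\frac{C_0^2}{1-\rho_0}.\tag{15}$$

Put $E=(U^2+C_1W^2)^{1/2}$. By (14), (15) and $W\le U$,
$$E(Z^+)^2\le E(Z)^2-(1-\rho_0)U(Z)^2\le\Big(1-\frac{1-\rho_0}{1+C_1}\Big)E(Z)^2.\qquad\square$$

**Theorem 2.** *Suppose that (C1)–(C4) hold, $\theta\in(0,1)$, and the parameter sequences are $(\theta,\Lambda(\theta))$-admissible. Then the sequences $\{u_n\}$, $\{w_n\}$, $\{v_n\}$ and $\{\eta_n\}$ of Algorithm 1 converge strongly to $v^*$.*

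**Proof.** Apply Theorem 1 with $\vartheta=\inf_n\vartheta_n$. With $p_n,g_n$ as in Lemma 4, put $E_n=E(g_n,b_n)$. Below, $n$ is sufficiently large, and $C$ denotes constants independent of $n$.

We use the weights of Attouch and Cabot [8],
$$\tau_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots,$$
which satisfy $1\le\tau_n\le1+\kappa$ and $\tau_n=1+\theta_{n+1}\tau_{n+1}$. Define
$$\xi_n=u_n+\tau_n(w_n-u_n),\qquad D_n=\|\xi_n-v^*\|.$$
Then

$$\xi_{n+1}=u_n+\tau_n(u_{n+1}-u_n)=\xi_n-\tau_n\vartheta_nr_n,\qquad\|\xi_n-w_n\|\le\|b_n\|.\tag{16}$$

Put $\delta_n=\|v_n-p_n\|+\|\eta_n-p_n\|$. Since $\|p_n\|\le\|v^*\|+D_n+\|b_n\|+\|g_n\|$, parts (i) and (iii) of Lemma 4 give

$$\delta_n^2\le C\big[\zeta_nE_n^2+\zeta_n^2(1+D_n^2)\big].\tag{17}$$

With $A_n=A(\theta_{n+1},\vartheta_n)\in\mathcal A$, Equation (6) becomes
$$(w_{n+1}-p_n,\ b_{n+1})=A_n(g_n,b_n)+(I-A_n)(\eta_n-p_n,0).$$
So $(w_{n+1},b_{n+1})$ is within $C\delta_n$ of the pair that Theorem 1 produces from $(w_n,b_n)$. As $I-P_{\mathcal K}$ is nonexpansive, $E_{n+1}\le\rho E_n+C\delta_n$. Hence

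$$E_{n+1}^2\le\rho E_n^2+C\delta_n^2.\tag{18}$$

Next, (16) and Lemma 4(ii) give
$$D_{n+1}^2\le D_n^2-2\gamma\vartheta\zeta_n\|v_n-v^*\|^2+C\big(\|r_n\|\|b_n\|+\|r_n\|^2\big).$$
Both $\|r_n\|$ and $\|\xi_n-v_n\|$ are at most $C(E_n+\delta_n)$. Also, $2\|v_n-v^*\|^2\ge D_n^2-2\|\xi_n-v_n\|^2$. Thus, for some $C_2>0$,

$$D_{n+1}^2\le(1-\gamma\vartheta\zeta_n)D_n^2+C_2(E_n^2+\delta_n^2).\tag{19}$$

Let $\beta=2C_2/(1-\rho)$ and $\Psi_n=D_n^2+\beta E_n^2$. Combining (17)–(19), we obtain
$$\Psi_{n+1}\le\big(1-\gamma\vartheta\zeta_n+C\zeta_n^2\big)D_n^2+\Big(\frac{1+\rho}2+C\zeta_n\Big)\beta E_n^2+C\zeta_n^2.$$
Since $\zeta_n\to0$, for all large $n$ we have
$$\Psi_{n+1}\le\big(1-\tfrac12\gamma\vartheta\zeta_n\big)\Psi_n+C\zeta_n^2.$$

By (2) and Lemma 3, $\Psi_n\to0$. Therefore $\xi_n\to v^*$, $g_n\to0$ and $b_n\to0$, and (17) gives $\delta_n\to0$. The distances from $u_n,w_n,v_n,\eta_n$ to $\xi_n$ all tend to zero, which proves the theorem. □

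The bound cannot be raised for any problem with a bounded feasible set. A few strongly relaxed steps build up momentum towards $\mathcal K$. Weakly relaxed steps then let the iterate travel past $\mathcal K$ to a greater distance than before.

**Theorem 3.** *Suppose that (C1)–(C3) hold and $\mathcal K$ is bounded. Fix any step sizes satisfying (2), let $\theta_n\equiv\theta\in(0,1)$, and let $\bar\vartheta>\Lambda(\theta)$. There is $R_1>0$ such that, whenever $u_{-1}=u_0$ and $\|u_0\|>R_1$, some eventually periodic sequence $\vartheta_n\in(0,\bar\vartheta)$ gives*
$$\limsup_{n\to+\infty}\|u_n\|^{1/n}>1.$$

**Proof.** On $\mathcal H^2$ we use the norm $|(w,b)|=\|w\|+\|b\|$. By (4), there are $\lambda\in(0,\bar\vartheta)$ and $k$ with $q:=Q_k(\lambda)<-1$.

As $m\to+\infty$, the matrix $A(\theta,0)^m$ tends to the map $\Pi(x,y)=(x+y,0)$. The matrix $S=\Pi A(\theta,\lambda)^k$ has the form
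$$S(x,y)=(qx+cy,\ 0)$$
for some $c\in\mathbb R$. Choose $\delta\in(0,1)$ with $|q|-|c|\delta-\delta\ge1+\delta$. Then choose $m$ large and $\varepsilon\in(0,\lambda)$ small, so that $S'=A(\theta,\varepsilon)^mA(\theta,\lambda)^k$ satisfies

$$|S'Z-SZ|\le\tfrac\delta4|Z|,\quad\forall\,Z\in\mathcal H^2.\tag{20}$$

By a *block* we mean $k$ steps with relaxation $\lambda$, followed by $m$ steps with relaxation $\varepsilon$.

Let $R>0$ bound the norms of the points of $\mathcal K$, and put $Z_n=(w_n,b_n)$. Take $n_0$ so large that $\sigma:=\sup_{n\ge n_0}\sqrt{2L\zeta_n}\le1$. For $n\ge n_0$, Equation (6) and Lemma 4(i) give
$$Z_{n+1}=A(\theta,\vartheta_n)Z_n+\big(I-A(\theta,\vartheta_n)\big)(\eta_n,0),\qquad\|\eta_n\|\le2R+\sigma|Z_n|.$$
Iterating over a block that starts at $n\ge n_0$, we obtain

$$|Z_{n+k+m}-S'Z_n|\le C(R+\sigma|Z_n|),\tag{21}$$

where $C>0$ depends only on $\theta,\lambda,\varepsilon,k,m$. Increase $n_0$ so that $C\sigma\le\delta/8$, and put $R_1=8CR/\delta$.

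Suppose that a block starts at an index $n\ge n_0$ with

$$\|w_n\|\ge R_1,\qquad\|b_n\|\le\delta\|w_n\|.\tag{22}$$

By (20) and (21), $|Z_{n+k+m}-SZ_n|\le\frac\delta2|Z_n|\le\delta\|w_n\|$. Therefore
$$\|w_{n+k+m}\|\ge(|q|-|c|\delta-\delta)\|w_n\|\ge(1+\delta)\|w_n\|,\qquad\|b_{n+k+m}\|\le\delta\|w_n\|.$$
Thus (22) holds again, and each further block multiplies $\|w_n\|$ by at least $1+\delta$.

It remains to arrange (22) at $n_0$. We have $Z_0=(u_0,0)$, and $r_n$ is determined before $\vartheta_n$ is used. So for $n<n_0$ we can successively choose $\vartheta_n\in(0,\bar\vartheta)$ with $\vartheta_n\|r_n\|$ as small as we wish. By (5), this makes $Z_{n_0}$ as close to $(u_0,0)$ as we wish, and (22) holds because $\|u_0\|>R_1$.

From $n_0$ on, repeat the block. The conclusion follows from $\|w_n\|\le2\|u_n\|+\|u_{n-1}\|$. □

**Corollary 1.** *Suppose that (C1)–(C3) hold and $\mathcal K$ is compact. Fix step sizes satisfying (2), $\theta\in(0,1)$ and $\bar\vartheta>0$. Algorithm 1 converges strongly to $v^*$ for all starting points and all $(\theta,\bar\vartheta)$-admissible sequences if and only if $\bar\vartheta\le\Lambda(\theta)$. The same equivalence holds if the inertial sequence is required to be non-decreasing or constant. For $\bar\vartheta=1$, the condition is $\theta\le1/2$.*

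**Proof.** Necessity follows from Theorem 3, since a positive eventually periodic sequence has positive infimum. For sufficiency, we verify (C4) and apply Theorem 2.

By continuity and compactness, $f(v^*,\cdot)$ is bounded above on $\mathcal K_r=\{z:\operatorname{dist}(z,\mathcal K)\le r\}$ for some $r>0$. For $x\in\mathcal K$, (C1) gives $f(x,v^*)\le0$. So (C2) yields a constant $C>0$ with
$$f(x,z)\le f(v^*,z)+L\|x-v^*\|^2+L\|v^*-z\|^2\le C,\quad\forall\,x\in\mathcal K,\ z\in\mathcal K_r.$$

Let $x\ne y$ be in $\mathcal K$. If $\|x-y\|\le r$, convexity of $f(x,\cdot)$ on the segment from $x$ to $x+r(y-x)/\|y-x\|$ gives $f(x,y)\le(C/r)\|x-y\|$. If $\|x-y\|>r$, the same bound follows from $f(x,y)\le C$. This proves (C4). The last assertion follows from Lemma 6. □

We now turn to variational inequalities. Let $G:\mathcal H\to\mathcal H$ satisfy:

(G1) for some $\gamma>0$ and all $x,y\in\mathcal K$, $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge\gamma\|x-y\|^2$;

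(G2) $G$ is Lipschitz continuous on $\mathcal H$.

The bifunction $f(x,y)=\langle G(x),y-x\rangle$ satisfies (C1)–(C3). It also satisfies (C4), because $\|G(x)\|$ grows at most linearly. Theorems 2 and 3 give the following result.

**Corollary 2.** *Let (G1), (G2) and (2) hold, let $v^*$ solve the variational inequality for $G$ on $\mathcal K$, and let $\theta\in(0,1)$. Consider Algorithm 1 with*
$$v_n=P_{\mathcal K}(w_n-\zeta_nG(w_n)),\qquad t_n=G(w_n),\qquad\eta_n=P_{\mathcal H_n}(w_n-\zeta_nG(v_n)).$$
*For all $(\theta,\Lambda(\theta))$-admissible sequences, the iterates converge strongly to $v^*$ from all starting points. If $\mathcal K$ is bounded, this statement fails when $\Lambda(\theta)$ is replaced by any larger number.*

**Remark 1.** The upper bound in condition (5) of [5] can be written as $\frac1{4B}-\frac\theta\delta$, where $B=\theta(1+\theta)+\sigma+\frac14\theta\delta$ and $\sigma,\delta>0$. It decreases with $\sigma$. At $\sigma=0$ and $\delta=4(1+\theta)s$, it equals
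$$\frac1{4\theta(1+\theta)}\Big(\frac1{1+s}-\frac{\theta^2}s\Big),$$
whose maximum, attained at $s=\kappa$, is $\Lambda_0(\theta)$. For $\theta<(\sqrt{113}-9)/16\approx0.102$, we have $\Lambda_0(\theta)>\Lambda(\theta)$, so the printed condition alone admits divergent sequences. Estimate (17) of [5] tacitly uses $\vartheta_n\le1$, which excludes them.

## 4. Numerical Illustration

The values in this section come from closed formulas, not from simulations. Table 1 compares the three bounds.

**Table 1.** Upper bounds on the relaxation parameter.

| $\theta$ | $\Lambda_0(\theta)$, from [5] | $\Lambda_1(\theta)$, from [8] | $\Lambda(\theta)$ |
|---|---|---|---|
| $1/3$ | $0.2500$ | $1.0000$ | $1.3333$ |
| $0.50$ | $0.0833$ | $0.5000$ | $1.0000$ |
| $0.70$ | $0.0189$ | $0.1406$ | $0.6000$ |
| $0.75$ | $0.0119$ | $0.0909$ | $0.3694$ |
| $\theta\to1$ | $\sim(1-\theta)^2/8$ | $\sim(1-\theta)^2$ | $\sim c_*(1-\theta)^2$ |

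**Example 1.** Let $\mathcal H=\mathbb R^2$, $\mathcal K=\mathbb R\times\{0\}$, $G(x)=x$ and $\zeta_n<1$. The second coordinate of $\eta_n$ is zero. So the second coordinate $s_n$ of $u_n$ satisfies
$$s_{n+1}=(1-\vartheta_n)\big[s_n+\theta_n(s_n-s_{n-1})\big].$$
Take $\theta_n\equiv0.9$. With either $\vartheta_n\equiv1$ or $\vartheta_n\equiv0.2$, we have $s_n\to0$. With the repeated pattern $1,\ 0.2,\ 0.2$, we obtain
$$s_{3j+1}=0,\qquad s_{3j+2}=-0.72\,s_{3j},\qquad s_{3j+3}=-1.0944\,s_{3j}.$$
If $s_0\ne0$, switching between these two values therefore gives exponential divergence.

**Example 2.** The first test problem of [5] has $\mathcal K=[-5,5]^5$ and $f(x,y)=\langle B_1x+B_2y+c,y-x\rangle$, where $B_2$ and $B_1-B_2$ are symmetric positive definite. Conditions (C1)–(C3) hold, so Corollary 1 applies.

The experiments in [5] use the control values $0.5$ and $0.8$, which we read as the inertia and the relaxation. This pair exceeds both $\Lambda_0$ and $\Lambda_1$, but it is covered by $\Lambda(0.5)=1$. With $\bar\vartheta=0.8$, the method converges on this problem for all starting points and all admissible sequences exactly when $\theta\le0.6$.

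## 5. Conclusions

We have found the largest bound on freely varying relaxation in the method of Kumam and Muangchoo. Under (C1)–(C3) and the step size rule (2), it is the same number $\Lambda(\theta)$ for every problem with a compact feasible set. The endpoint is included, and monotonicity of the inertial sequence is unnecessary. The convergence result also covers strongly pseudomonotone Lipschitz variational inequalities on arbitrary closed convex sets. We have not determined the threshold on non-compact sets without (C4), or the threshold when the relaxation must stay above a prescribed positive number.

## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Fan, K. A minimax inequality and applications. In *Inequalities III*; Shisha, O., Ed.; Academic Press: New York, NY, USA, 1972.
3. Tran, D.Q.; Dung, M.L.; Nguyen, V.H. Extragradient algorithms extended to equilibrium problems. *Optimization* **2008**, *57*, 749–776.
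4. Hieu, D.V. New extragradient method for a class of equilibrium problems in Hilbert spaces. *Appl. Anal.* **2018**, *97*, 811–824.
5. Kumam, W.; Muangchoo, K. Approximation results for equilibrium problems involving strongly pseudomonotone bifunction in real Hilbert spaces. *Axioms* **2020**, *9*, 137.
6. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
7. Boţ, R.I.; Csetnek, E.R.; Hendrich, C. Inertial Douglas–Rachford splitting for monotone inclusion problems. *Appl. Math. Comput.* **2015**, *256*, 472–487.
8. Attouch, H.; Cabot, A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **2020**, *184*, 243–287.
9. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
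10. Maulén, J.J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791.
11. Boţ, R.I.; Sedlmayer, M.; Vuong, P.T. A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. arXiv:2003.07886.
12. Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: A constructive approach. arXiv:2303.10503.
13. Attia, A.; Koren, T. Algorithmic instabilities of accelerated gradient descent. In *Advances in Neural Information Processing Systems*, 2021.
14. Banman, K.; Peet-Pare, L.; Hegde, N.; Fyshe, A.; White, M. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. In *International Conference on Learning Representations*, 2022.
15. Margaliot, M.; Langholz, G. Necessary and sufficient conditions for absolute stability: The case of second-order systems. *IEEE Trans. Circuits Syst. I* **2003**, *50*, 227–234.
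16. Guglielmi, N.; Protasov, V. Exact computation of joint spectral characteristics of linear operators. *Found. Comput. Math.* **2013**, *13*, 37–97.
17. Pietsch, A. Absolut $p$-summierende Abbildungen in normierten Räumen. *Studia Math.* **1967**, *28*, 333–353.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
19. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
20. Rota, G.-C.; Strang, G. A note on the joint spectral radius. *Indag. Math.* **1960**, *22*, 379–381.
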